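\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dist}{dist}

\title{A Dichotomy for Radial Subgradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a strictly feasible point, the radial subgradient method minimizes any closed convex function to relative accuracy $\epsilon$ with $O(\kappa^2/\epsilon^2)$ line searches, where $\kappa$ is a geometric condition number. We determine the families of conic problems on which the exponent two can be lowered, uniformly in the dimension. If the cones have sections arbitrarily close to orthants of every dimension, then it cannot be lowered by any method whose line searches have positive tolerances, however small. For every other family, a recursive radial method needs only $O((\kappa/\epsilon)^{2-\delta})$ line searches, where $\delta>0$ depends on the family. No smoothness or growth condition is assumed, and the method never sees a description of the problem. In particular, the exponent drops below two for convex problems of any fixed algebraic degree, and for those admitting a self-concordant barrier with any fixed parameter. The values of $\delta$ that we prove are very small.
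\end{abstract}

\section{Introduction}

Let $f:\R^n\to\R\cup\{\infty\}$ be a nonconstant closed convex function, and suppose that an interior point of its domain is known. After a translation, that point is the origin and $f(0)<0$. Let $R$ be the radius of the largest Euclidean ball about the origin on which $f\le0$. Fix a reference point $\hat x$ with $f(\hat x)<0$, usually a minimizer, and put $\kappa=\norm{\hat x}/R$. We call a point $x$ \emph{$\epsilon$-accurate} if $f(x)\le(1-\epsilon)f(\hat x)$.

Building on Renegar \cite{Renegar2016}, Grimmer \cite{Grimmer2018} finds such a point by taking subgradient steps on the \emph{radial reformulations}
$$\gamma_z(y)=\inf\{\gamma>0\mid \gamma f(y/\gamma)\le z\},\qquad z<0.$$
These functions are convex and $1/R$-Lipschitz, even when $f$ is not Lipschitz. A step costs one line search and one normal vector, and $O(\kappa^2/\epsilon^2)$ steps suffice.

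The attraction of this approach is that it needs so little access to the problem. Known faster radial methods either assume smoothness or strong convexity, or use more than line searches and normal vectors. We ask when the original access already permits a better exponent.

We model a line search of finite precision. A \emph{radial query} consists of a point $y$, a level $z<0$ and a tolerance $\sigma>0$. The answer is any affine function $\ell$ such that
$$\ell\le\gamma_z\ \text{ on }\R^n,\qquad \ell(y)\ge\gamma_z(y)-\sigma .$$
An exact value and subgradient provide such an answer. So does bisection on the ray through $(y,z)$, followed by separating the nearest infeasible point found from $\epi f$. A method is told $n$, $\epsilon$ and a level $z_0\in[f(0),f(0)/2]$. It learns everything else about $f$ through radial queries.

The answer to our question is governed by one number.

\begin{definition}\label{def:index}
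The \emph{simplicial index} of a convex set $C$ is
$$\ind(C)=\sup\ \sum_{i=1}^m\frac{s_i(x_i)}{s_1(x_i)+\dots+s_m(x_i)}.$$
The supremum is over all $m$, all points $x_i\in C$ and all affine functions $s_i$ that are nonnegative on $C$, with $0/0=0$. We write $\ind(f)=\sup_{t<0}\ind(\{f\le t\})$.
\end{definition}

A simplex with $m$ vertices has index $m$. In contrast, the index of a Euclidean ball, a second-order cone, or an $\ell_p$ ball with fixed $1<p<\infty$ is bounded independently of the dimension. A family of cones has unbounded index exactly when its sections approximate orthants of every dimension. These facts are proved in Section \ref{sec:prelim}.

Our method builds certificates of near-optimality on large balls out of certificates on small balls. A \emph{certificate} for $(z,x,\rho,\eta)$ is a point $y$, a number $v$ and an affine function $\ell$ with
\begin{equation}\label{eq:cert}
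\norm{y-x}\le2\rho,\qquad \gamma_z(y)\le v,\qquad \ell\le\gamma_z,\qquad \ell(x)-\rho\norm{\nabla\ell}\ge v-\eta .
\end{equation}
It shows that no point within distance $\rho$ of $x$ improves on $y$ by more than $\eta$. Algorithm \ref{alg:certify} computes a certificate, and Algorithm \ref{alg:main} uses it to minimize $f$. They share one integer parameter $M\ge2^{18}$, and we set $\beta=M^{-20}$. The distance to an empty set is $\infty$.

\begin{algorithm}[ht]
\caption{$\textsc{Certify}(z,x,\rho,\eta)$}\label{alg:certify}
\begin{algorithmic}[1]
\STATE Query $(x,z,\eta/2)$ and receive $\ell$
\STATE \textbf{if} $\rho\norm{\nabla\ell}\le\eta/2$ \textbf{then return} $(x,\ \ell(x)+\eta/2,\ \ell)$
\STATE $\hat\rho=\rho/\sqrt{M(1+\beta)^3}$,\quad $\hat\eta=\eta/(1+\beta)$
\STATE $(y_0,v_0,\ell_0)=\textsc{Certify}(z,x,\hat\rho,M^{10}\hat\eta)$ \hfill\COMMENT{Cheap probe}
\FOR{$j=1,2,\dots$}
\STATE Choose $b\in\{0,\dots,j-1\}$ minimizing $v_b$
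\STATE $Q_j=\{u\mid \ell_i(u)\le v_b-\eta\text{ for }0\le i<j\}$
\IF{$\dist(x,Q_j)\ge\rho$}
\STATE Let $\ell\in\operatorname{conv}\{\ell_0,\dots,\ell_{j-1}\}$ maximize $\ell(x)-\rho\norm{\nabla\ell}$, and \textbf{return} $(y_b,v_b,\ell)$
\ENDIF
\STATE Let $x_j$ be the point of $Q_j$ nearest to $x$
\STATE $(y_j,v_j,\ell_j)=\textsc{Certify}(z,x_j,\hat\rho,\hat\eta)$ \hfill\COMMENT{Main subcall}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Recursive Radial Method}\label{alg:main}
\begin{algorithmic}[1]
\STATE $x_0=0$. Query $(0,z_0,\epsilon/4)$ and receive $\ell$
\STATE \textbf{if} $\nabla\ell=0$ \textbf{then} stop, \textbf{else} $D_0=\epsilon/(4\norm{\nabla\ell})$
\FOR{$i=0,1,\dots$}
\STATE $(y,v,\ell)=\textsc{Certify}(z_i,0,D_i,\epsilon/2)$
\STATE $x_{i+1}=y/\max\{v,1/2\}$ \hfill\COMMENT{Radial update}
\STATE \textbf{if} $v\le1/2$ \textbf{then} $(z_{i+1},D_{i+1})=(2z_i,D_i)$, \textbf{else} $(z_{i+1},D_{i+1})=(z_i,2D_i)$
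\ENDFOR
\end{algorithmic}
\end{algorithm}

The iterates of Algorithm \ref{alg:main} are feasible, and the method does not need $R$, $\norm{\hat x}$ or the optimal value. It never projects onto the feasible region. Each of its subproblems involves at most $M+2$ stored affine functions, and so reduces through their Gram matrix to a problem of size independent of $n$.

\begin{theorem}\label{thm:upper}
For every $a\ge1$ there is an $M_0(a)$ with the following property. Let $M\ge M_0(a)$ and $\delta=M^{-22}$. In any dimension, if $\ind(f)\le a$ and $0<\epsilon<1$, then Algorithm \ref{alg:main} produces an $\epsilon$-accurate iterate within
$$C_M\,(\kappa/\epsilon)^{2-\delta}$$
radial queries, where $C_M$ depends only on $M$.
\end{theorem}

Knowledge of $a$ can be dispensed with. Run one copy for each $M=2^k$ with $k\ge18$, and give that copy a fraction $2^{17-k}$ of the queries. This single method has a bound of the same form for every $a$.

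\begin{corollary}\label{cor:examples}
In each of the following cases, Algorithm \ref{alg:main} with a suitable $M$ produces an $\epsilon$-accurate iterate within $C(\kappa/\epsilon)^{2-\delta}$ radial queries. Here $M$, $C$ and $\delta>0$ depend only on $d$ or on $\nu$.
\begin{enumerate}
\item[(a)] A nonzero polynomial of degree $d$ vanishes on the boundary of $\epi f$.
\item[(b)] The set $\epi f$ admits a $\nu$-self-concordant barrier. In this case one can take $\delta\ge e^{-c\nu}$, with $c$ an absolute constant.
\end{enumerate}
\end{corollary}

The polynomial and the barrier only have to exist. The method has no access to them.

Our main result is that, for conic problems, the index is the only obstruction. Let $\mathcal K$ be a family of finite-dimensional closed convex cones. Let $\mathcal F(\mathcal K)$ consist of the functions $f$ as above, in all dimensions, that have the form
$$f(x)=\min_u\{c(x,u)\mid A(x,u)\in K\},\qquad K\in\mathcal K,\quad c\text{ and }A\text{ affine}.$$
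The minimum is assumed to be attained whenever the constraint is feasible. Conic programs over $\mathcal K$ are the case with no variable $u$.

\begin{theorem}\label{thm:dichotomy}
Let $a=\sup_{K\in\mathcal K}\ind(K)$.
\begin{enumerate}
\item[(a)] If $a<\infty$, there are $C$ and $\delta>0$, depending only on $a$, such that a deterministic method finds an $\epsilon$-accurate point of every $f\in\mathcal F(\mathcal K)$ within $C(\kappa/\epsilon)^{2-\delta}$ radial queries.
\item[(b)] If $a=\infty$, let $0<\epsilon\le1/4$ and $\bar\kappa\ge12\epsilon$. Consider any randomized method that makes at most $\bar\kappa^2/(160\epsilon^2)$ radial queries. Then there is an $f\in\mathcal F(\mathcal K)$, with a minimizer $\hat x$ for which $\kappa\le\bar\kappa$, and a valid way of answering the queries, such that the output is $\epsilon$-accurate with probability less than $1/2$.
\end{enumerate}
\end{theorem}

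Thus there is a gap. If a family of cones admits any bound of order $o(\kappa^2/\epsilon^2)$, then it admits one with a smaller exponent.

Two limitations should be noted. First, these are complexity results, and the constants are not practical. Our bound on $M_0(a)$ is triply exponential in $a$. We do not know the best $\delta$, or whether it must tend to zero as $a$ grows. Second, the proof of part (b) uses that the tolerances are positive, although the method may choose them adaptively and as small as it likes.

Section \ref{sec:previous} discusses earlier work. Section \ref{sec:prelim} develops the geometry of the index, and Section \ref{sec:analysis} proves the three results above.

\subsection{Comparison to Previous Results}\label{sec:previous}

The radial subgradient methods of \cite{Renegar2016,Grimmer2018} have exponent two. Renegar \cite{Renegar2019} obtains $O(1/\epsilon)$ iterations for hyperbolic programs, using a smoothing built from all the eigenvalues of the hyperbolic polynomial. The radial smoothing method of \cite{GrimmerII} needs separate access to the smooth pieces of a finite maximum. The accelerated methods of \cite{GrimmerII,LiuGrimmer} assume smoothness or strong convexity. Where these methods apply, they are much faster than ours. Theorem \ref{thm:upper} uses only the oracle of \cite{Grimmer2018}.

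For general Lipschitz convex functions in high dimension, exponent two is optimal \cite{NY}. Better black-box rates are known under H\"older smoothness \cite{Universal}, under piecewise smoothness with a bounded number of pieces \cite{ZhangSra}, locally under quadratic growth and active manifold assumptions \cite{DavisJiang}, and on known domains such as $\ell_1$ balls \cite{Nondual}. Cutting-plane methods are faster when the dimension is small. To our knowledge, none of these results yields Corollary \ref{cor:examples} or a necessary and sufficient condition on a family of cones.

As an example, let $f(x)=\Phi(\norm{A_1x-b_1},\dots,\norm{A_kx-b_k})$, with unknown data $A_i,b_i$ and an arbitrary closed convex nondecreasing function $\Phi$. This function need not be Lipschitz or have finitely many smooth pieces. Propositions \ref{prop:calculus} and \ref{prop:bounds} nevertheless give $\ind(f)=O(k)$.

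We use several ideas from elsewhere. One level of Algorithm \ref{alg:certify} is a level method \cite{LNN} that projects a fixed center, as in \cite{NERML}. Minimization over a ball is used as a primitive in \cite{Ball}, and gains that compound over scales drive the silver stepsizes \cite{Silver}. Theorem \ref{thm:dichotomy} is modeled on Pisier's theorem that a Banach space either contains $\ell_1^m$ uniformly or has nontrivial type \cite{Pisier}. Proposition \ref{prop:ladder} adapts James's characterization of reflexivity \cite{James} to nonsymmetric sets, with Ramsey's theorem used in the manner of \cite{BS}.

When $\sum_js_j$ is constant, the quantity in Definition \ref{def:index} is the information storability of \cite{MK}. It is related there to Minkowski's measure of asymmetry, whose role in optimization is studied in \cite{BF}. That simplicial corners force large barrier parameters goes back to \cite{NN}. Our lower bound transfers the classical sign-guessing instance \cite{NY,BGP} to general cones.

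\section{Preliminaries}\label{sec:prelim}

The number $\gamma_z(y)$ is the gauge of $\epi f$ at $(y,z)$. Hence $\gamma_{tz}(ty)=t\gamma_z(y)$ for $t>0$, and
\begin{equation}\label{eq:levels}
\{\gamma_z\le t\}=t\,\{f\le z/t\}\qquad(t>0).
\end{equation}
Since $\gamma_z$ is $1/R$-Lipschitz \cite{Grimmer2018}, its affine minorants have slope at most $1/R$.

For a convex set $C$, let $\hat C$ be the closed cone generated by $C\times\{1\}$. The affine functions that are nonnegative on $C$ form the dual cone of $\hat C$. The sum in Definition \ref{def:index} is lower semicontinuous in the entries $s_j(x_i)$, and it does not change when a point of $\hat C$ is rescaled. To bound $\ind(C)$ from below, we may therefore use points of $\hat C$ and limits of matrices $(s_j(x_i))$.

\begin{proposition}\label{prop:calculus}
Let $C\subseteq\R^n$ and $C'$ be closed convex sets, and let $A$ be an affine map. Then $\ind(C)\le n+1$. The image and the preimage of $C$ under $A$ have index at most $\ind(C)$. The sets $C\times C'$ and $C\cap C'$ have index at most $\ind(C)+\ind(C')$.
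\end{proposition}
\begin{proof}
The sum in Definition \ref{def:index} is the trace of a substochastic matrix of rank at most $n+1$, so it is at most $n+1$. For a simplex, the vertices and barycentric coordinates attain this bound.

For an image, lift the points and compose the functions with $A$. A nonempty preimage is the solution set of the inequalities $s\circ A\ge0$, where $s\ge0$ on $C$. By the Farkas lemma for infinite systems, every affine function that is nonnegative on the preimage is a limit of such functions $s\circ A$. This gives the bound for preimages.

A nonnegative affine function on $C\times C'$ is a sum of nonnegative affine functions on the two factors. The bound for products then follows from
\begin{equation}\label{eq:subadd}
\frac{p+p'}{P+P'}\le\frac pP+\frac{p'}{P'}\qquad(0\le p\le P,\ \ 0\le p'\le P').
\end{equation}
Finally, an intersection is a preimage of a product.
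\end{proof}

We need three standard facts about a $\nu$-self-concordant barrier $F$ for a convex body $C$ \cite[Theorems 4.1.5, 4.1.7 and 4.2.4]{Lectures}. Let $p$ and $w$ be interior points, let $x\in C$, and write $\norm{h}_p^2=\ip{F''(p)h}{h}$. The unit ball of $\norm{\cdot}_p$ about $p$ lies in $C$, and
$$\ip{F'(w)-F'(p)}{w-p}\ge\frac{\norm{w-p}_p^2}{1+\norm{w-p}_p},\qquad \ip{F'(w)}{x-w}\le\nu .$$
Take $w=(p+x)/2$ and use $r^2/(2+r)\ge r-2$. For every $x\in C$ and every affine $s\ge0$ on $C$, we obtain
\begin{equation}\label{eq:barrier}
\norm{x-p}_p\le2\nu+2-\ip{F'(p)}{x-p},\qquad \norm{\nabla s}_p^*\le s(p).
\end{equation}

\begin{proposition}\label{prop:bounds}
Let $C$ be a closed convex set with nonempty interior.
\begin{enumerate}
\item[(a)] If a nonzero polynomial of degree $d$ vanishes on the boundary of $C$, then $\ind(C)\le2(d+2)^2$.
\item[(b)] If $C$ admits a $\nu$-self-concordant barrier, then $\ind(C)\le2\nu+5$.
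\item[(c)] If $C$ is an $\ell_p$ ball with $1<p<\infty$, then $\ind(C)$ is bounded in terms of $p$ alone.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix $x_i$ and $s_i$ as in Definition \ref{def:index}, and let $s=\sum_is_i$. For (a) and (b), intersect $C$ with a large Euclidean ball. This raises the degree to $d'=d+2$ and the barrier parameter to $\nu+1$. After adding an arbitrarily small constant to each $s_i$, we may assume that $s>0$ on the body $C$.

(a) The projective map $x\mapsto(x,1)/s(x)$ preserves convexity and the degree bound, and it turns each $s_i/s$ into an affine function. So we may assume $s\equiv1$. Scale the polynomial $P$ so that $\max_C|P|=P(p)=1$. Extend the segment from $x_i$ through $p$ to a boundary point $w$, and write $p=(1-\lambda)w+\lambda x_i$. Markov's inequality on the segment $[w,x_i]$ gives $1=P(p)-P(w)\le2d'^2\lambda$. Hence $s_i(x_i)\le s_i(p)/\lambda\le2d'^2s_i(p)$. Now sum over $i$.

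(b) Let $k=2\nu+5$, and let $p$ minimize $F+k\ln s$. Then $-\ip{F'(p)}{x-p}=k(s(x)/s(p)-1)$. By \eqref{eq:barrier} with parameter $\nu+1$,
$$s_i(x_i)\le s_i(p)\,(1+\norm{x_i-p}_p)\le k\,s_i(p)\,s(x_i)/s(p).$$
Divide by $s(x_i)$ and sum over $i$.

(c) Let $1/p+1/q=1$. The nonnegative affine functions on the unit ball are the nonnegative multiples of $1-\ip wx$ with $\norm w_q\le1$. Put $\bar x_i=\operatorname{sgn}(x_i)|x_i|^{p/2}$ and $\bar w_i=\operatorname{sgn}(w_i)|w_i|^{q/2}$, where subscripts now denote coordinates. Then
$$1-\ip wx=\frac{1-\norm{\bar x}^2}p+\frac{1-\norm{\bar w}^2}q+\sum_i\Big(\frac{|x_i|^p}p+\frac{|w_i|^q}q-x_iw_i\Big).$$
As a function of $(\bar x_i,\bar w_i)$, the $i$th summand is continuous and homogeneous of degree two. It is positive off the diagonal and vanishes to exactly second order on it. It is therefore comparable to $(\bar x_i-\bar w_i)^2$. So $1-\ip wx$ is comparable to $1-\ip{\bar w}{\bar x}$, with constants depending only on $p$. The claim follows from (a) for the Euclidean ball.
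\end{proof}

Next we show that a large index yields nearly perfect orthants. The converse is immediate from Proposition \ref{prop:calculus}, because a cone $O$ as below has index at least $m-o(1)$ as $\theta\to0$.

\begin{proposition}\label{prop:orthant}
Suppose that $\sup_{K\in\mathcal K}\ind(K)=\infty$. For every $m$ and $\theta>0$ there is a linear preimage $O\subseteq\R^m$ of some $K\in\mathcal K$ with
$$\Big\{w\ge0\ \Big|\ w_j\ge\theta\sum_iw_i\text{ for all }j\Big\}\subseteq O\subseteq\R^m_+ .$$
\end{proposition}
\begin{proof}
A nonnegative affine function on a cone $K$ is a nonnegative constant plus an element of $K^*$. By \eqref{eq:subadd}, dropping the constants lowers the sum in Definition \ref{def:index} by at most one. Discard the zero terms and rescale the points. We obtain $x_i\in K$ and $s_i\in K^*$ with $s_i(x_i)>0$ and $\sum_js_j(x_i)=1$, and with $\Lambda=\sum_is_i(x_i)$ as large as we wish.

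Draw $m$ indices independently, choosing $i$ with probability $s_i(x_i)/\Lambda$. For two independent draws $i$ and $j$, the mean of $s_j(x_i)/s_j(x_j)$ is $1/\Lambda$. After relabeling and rescaling the $s_j$, some sample therefore gives a matrix $S_{ji}=s_j(x_i)$ with unit diagonal and all other entries in $[0,m^2/\Lambda]$. For large $\Lambda$, the entries of $S^{-1}-I$ are at most $\theta$ in absolute value.

Let $Tw=\sum_i(S^{-1}w)_ix_i$ and $O=T^{-1}(K)$. Since $s_j(Tw)=w_j$, we have $O\subseteq\R^m_+$. Every $w$ in the set on the left satisfies $S^{-1}w\ge0$, and so lies in $O$.
\end{proof}

A slow run of Algorithm \ref{alg:certify} will not exhibit a simplex directly. It will exhibit the following configuration, in which no function comes close to vanishing at any of the points.

\begin{definition}
A \emph{ladder} of length $N$ in a convex set $C$ consists of points $x_1,\dots,x_N\in C$ and affine functions $s_0,\dots,s_N$, nonnegative on $C$, such that
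$$|s_j(x_i)-7-\one_{i>j}|\le\zeta\quad\text{for all }i,j,\qquad\text{where }\zeta=\frac1{16N^2}.$$
\end{definition}

\begin{proposition}\label{prop:ladder}
For every $a\ge1$ there is an $N(a)$ such that no convex set of index at most $a$ contains a ladder of length $N(a)$.
\end{proposition}
\begin{proof}
Let $m=\lfloor2a\rfloor+1$ and $\xi=2^{-m}$. We show that a sufficiently long ladder in $C$ forces $\ind(C)\ge m/2>a$.

\emph{Making the steps exact.} Put $d_j=s_{j-1}-s_j$. The matrix $G_{ji}=d_j(x_i)$ is within $2\zeta$ of the identity in each entry. By the Neumann series, $G^{-1}$ is within $4\zeta$ of the identity in each entry. Define
$$\tilde d_j=\sum_k(G^{-1})_{jk}d_k,\qquad \tilde s_j=s_N+\sum_{k>j}\tilde d_k+\frac1{N+1}\sum_{k=0}^Ns_k .$$
The difference between $s_N+\sum_{k>j}\tilde d_k$ and $s_j$ is a combination of $s_0,\dots,s_N$ with coefficients at most $8N\zeta\le1/(N+1)$ in absolute value. Hence $\tilde s_j\ge0$ on $C$. Since $\tilde d_j(x_i)=\one_{i=j}$, we have
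$$\tilde s_j(x_i)=a_i+\one_{i>j}\qquad\text{for some numbers }a_i\in[0,16].$$

\emph{Coloring triples.} All intervals below are intervals of integers. Call a vector indexed by $I\subseteq\{1,\dots,N\}$ \emph{attainable} if it lies in the closure of the convex cone
$$\{(s(x_i))_{i\in I}\mid s\text{ affine},\ s\ge0\text{ on }C\}.$$
For $0\le k<l<l'\le N$, let $w_{k,l,l'}(\theta)$ be the vector indexed by $(k,l]\cup(l',N]$ whose entries are $a_i-\theta$ on $(k,l]$ and $a_i+1$ on $(l',N]$. The values of $\theta$ for which it is attainable form a closed interval. This interval contains $0$, as $\tilde s_l$ shows. Its right endpoint $\theta^*$ is at most $16$, because attainable vectors are nonnegative. Give the triple the color $\lfloor\theta^*/\xi\rfloor$.

If $N$ is large in terms of $m$, Ramsey's theorem provides $k_0<\dots<k_{2m+2}$ whose triples all have the same color. So there is a $\theta_0\ge0$ such that, for each of these triples, $w(\theta_0)$ is attainable and $w(\theta_0+\xi)$ is not.

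\emph{Removing the offsets.} Fix $1\le r\le m$. Let $w=w_{k_{2r},k_{2r+1},k_{2m+2}}$ and $B_r=(k_{2r},k_{2r+1}]$. Separate $w(\theta_0+\xi)$ from the attainable cone. This gives a vector $c$ whose inner product with every attainable vector is nonnegative, with
$$\ip{w(\theta_0+\xi)}c<0\le\ip{w(\theta_0)}c .$$
By the bipolar theorem, $y_r=\sum_ic_i(x_i,1)$ lies in $\hat C$. The two displayed inner products differ by $\xi\sum_{i\in B_r}c_i$. This sum is therefore positive, and we scale $c$ so that $\sum_{i\in B_r}c_i=1$. Then $\varepsilon_r=\ip{w(\theta_0)}c$ lies in $[0,\xi)$.

For $0\le q<m$, take nonnegative affine functions whose values converge to $w_{k_0,k_{2q+1},k_{2q+2}}(\theta_0)$. This vector equals $a_i-\theta_0$ on $B_r$ for $r\le q$. It equals $a_i+1$ on $B_r$ for $r>q$, and also on $(k_{2m+2},N]$. The values of these functions at $y_r$ thus converge to
$$\varepsilon_r\ \text{ if }r\le q,\qquad b_r:=\varepsilon_r+1+\theta_0\ge1\ \text{ if }r>q.$$
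Multiply the $q$th function by $2^q$ and pair it with $y_{q+1}$. In the limit, the term of Definition \ref{def:index} belonging to $y_r$ is
$$\frac{2^{r-1}b_r}{(2^r-1)b_r+(2^m-2^r)\varepsilon_r}\ge\frac12 .$$
Hence $\ind(C)\ge m/2$.
\end{proof}

The proof uses at most $2^{m+4}+1$ colors. The Erd\H os--Rado bound \cite{ER} then makes $N(a)$ at most triply exponential in $a$. A barrier gives a better estimate.

\begin{proposition}\label{prop:barrierladder}
If a closed convex set $C$ admits a $\nu$-self-concordant barrier with $\nu\ge1$, then every ladder in $C$ has length $e^{O(\nu)}$.
\end{proposition}
\begin{proof}
Intersect $C$ with a large ball, and let $\nu'=\nu+1$. Move the points of the ladder slightly into the interior, so that the errors remain at most $2\zeta$. Let $p$ be their average. By \eqref{eq:barrier}, the mean of $\norm{x_i-p}_p$ is at most $2\nu'+2$. So $N'\ge N/2$ of the indices satisfy $\norm{x_i-p}_p\le4\nu'+4$. Keep these indices, for both points and functions, and renumber them.

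Put $X_i=(x_i-p,1)$ and $Y_j=(\nabla s_j,s_j(p))$, so that $\ip{X_i}{Y_j}=s_j(x_i)$. In the Euclidean norms induced by $\norm\cdot_p$ and its dual, $\norm{X_i}\le4\nu'+5$ and $\norm{Y_j}\le13$. Hilbert's inequality \cite{HLP} says that the matrix with off-diagonal entries $1/(i-j)$ and zero diagonal has operator norm at most $\pi$. Therefore
$$N'(\ln N'-1)-1\le\sum_{i\ne j}\frac{s_j(x_i)}{i-j}\le13\pi(4\nu'+5)N'.$$
For the left inequality, the constant $7$ cancels by antisymmetry, and the errors contribute at most $2\zeta N^2\le1$. Thus $\ln N=O(\nu)$.
\end{proof}

\section{Analysis of Convergence}\label{sec:analysis}

We first check that Algorithm \ref{alg:certify} is correct for every $f$. Call $P=2\rho/(R\eta)$ the \emph{size} of a call, and put $q=\sqrt{M(1+\beta)}$. A main subcall has size $P/q$, and the probe has size $P/(qM^{10})$.

\begin{lemma}\label{lem:correct}
Every call of Algorithm \ref{alg:certify} returns a certificate after at most $M+1$ main subcalls. A call of size at most one makes a single query.
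\end{lemma}
\begin{proof}
A triple returned in line 2 satisfies \eqref{eq:cert}. That line always returns when $P\le1$, since $\norm{\nabla\ell}\le1/R$. For larger calls, we may assume by induction that the subcalls return certificates.

The sets $Q_j$ are nested. The certificate of the $j$th main subcall gives $\ell_j\ge v_j-\hat\eta>v_j-\eta$ within distance $\hat\rho$ of $x_j$. So $Q_{j+1}$ avoids that ball. Since $x_j$ is the projection of $x$ onto $Q_j$, we get $\norm{x_{j+1}-x}^2\ge\norm{x_j-x}^2+\hat\rho^2$. As $\rho^2<(M+1)\hat\rho^2$, the loop stops by $j=M+2$.

When it stops, $\max_i\ell_i\ge v_b-\eta$ on the ball of radius $\rho$ about $x$. By the minimax theorem, the same is true of a convex combination of the $\ell_i$. Finally, $\norm{y_b-x}\le\rho+2\hat\rho\le2\rho$.
\end{proof}

Since $M<q^2<M+1$, using $M+1$ main subcalls gives an exponent slightly above two, while using $M$ gives one slightly below two. The next lemma is the heart of the analysis. It shows that the last subcall is needed only in the presence of a long ladder.

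\begin{lemma}\label{lem:key}
Let $M\ge2^{18}N^5$. If a call of Algorithm \ref{alg:certify} makes more than $M$ main subcalls, then some set $\{f\le t\}$ with $\inf f<t<0$ contains a ladder of length $N$.
\end{lemma}
\begin{proof}
Translate and rescale the argument, and rescale the values, so that $x=0$ and $\hat\rho=\hat\eta=1$. Write $\gamma$ for the rescaled $\gamma_z$, and set $x_0=0$. Then $\eta=1+\beta$ and
$$\rho^2=M(1+\beta)^3\le M+\xi^2,\qquad\text{where }\xi^2=4\beta M .$$
By assumption, $x_1,\dots,x_{M+1}$ all exist and have norm less than $\rho$. Let $v=\min_{0\le i\le M}v_i$, and put $\Delta_i=v_i-v\ge0$ and $p_i=x_i-x_{i+1}$.

For $1\le j\le M$ we have $\nabla\ell_j\ne0$, since otherwise $Q_{j+1}$ would be empty. Put $\tau_j=1/\norm{\nabla\ell_j}$ and $e_j=\tau_j\nabla\ell_j$. The $j$th certificate gives
\begin{equation}\label{eq:cut}
1-\ip{e_j}{x_j-w}\le\tau_j\big(\ell_j(w)-v_j+1\big)\qquad\text{for all }w.
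\end{equation}
For $j<k\le M+1$ we have $\ell_j(x_k)\le v_j-1-\beta$, and so
\begin{equation}\label{eq:F}
F_{jk}:=\ip{e_j}{x_j-x_k}-1\ge\beta\tau_j\ge0 .
\end{equation}

\emph{Step 1: the steps are nearly orthonormal.} The projection property gives $\norm{x_k}^2\ge\norm{x_j}^2+\norm{x_k-x_j}^2$ for $j<k$. By \eqref{eq:F},
$$\norm{p_j}^2=1+\norm{p_j-e_j}^2+2F_{j,j+1}\ge1+\norm{p_j-e_j}^2+2\beta\tau_j .$$
Summing these inequalities and using $\norm{x_{M+1}}^2\le M+\xi^2$ yields
\begin{equation}\label{eq:budget}
\norm{x_1}\le\xi,\qquad\norm{p_j-e_j}\le\xi,\qquad\sum_{j=1}^M\tau_j\le2M,\qquad\norm{x_k}^2\le k-1+\xi^2 .
\end{equation}
For $k\le M+1$, telescoping $\norm{x_j-x_k}^2$ over $j$ gives
$$\sum_{j=1}^{k-1}\ip{p_j}{x_j-x_k}=\frac12\Big(\norm{x_1-x_k}^2+\sum_{j=1}^{k-1}\norm{p_j}^2\Big)\le\norm{x_k}^2\le k-1+\xi^2 .$$
Replacing $p_j$ by $e_j$ changes each term by at most $\xi\rho$. Hence $\sum_jF_{jk}\le\xi^2+M\xi\rho\le M^2\xi$, and each $F_{jk}$ lies in $[0,M^2\xi]$.

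For $1\le j<k\le M$ we have $\ip{e_j}{p_k}=F_{j,k+1}-F_{jk}$, so $|\ip{e_j}{e_k}|\le2M^2\xi$. For $0\le i<j$, the identity $x_i-x_j=p_i+\dots+p_{j-1}$ then gives $|\ip{e_j}{x_j-x_i}|\le3M^3\xi$. Put $\omega=M^{-6}$, which exceeds $3M^3\xi$. We have shown that
\begin{equation}\label{eq:stair}
|\ip{e_j}{e_k}|\le\omega\quad(j\ne k),\qquad|\ip{e_j}{x_j-x_i}-\one_{i>j}|\le\omega\quad(0\le i\le M+1).
\end{equation}

\emph{Step 2: passing from the centers $x_i$ to the points $y_i$.} Let $\zeta=1/(16N^2)$. For $0\le i\le M$ and $1\le j\le M$ with $i\ne j$, say that $i$ \emph{disturbs} $j$ if $|\ip{e_j}{y_i-x_i}|>\zeta/2$. The Gram matrix of the $e_j$ has norm at most two, and $\norm{y_i-x_i}\le2$. So $\sum_j\ip{e_j}{y_i-x_i}^2\le8$, and each $i$ disturbs at most $d=2^{13}N^4$ indices.

By \eqref{eq:budget}, at least $M/2$ indices satisfy $\tau_j\le4$. Remove those disturbed by $0$. At least $M/2-d\ge15Nd$ indices remain, and the disturbance graph on them has average degree at most $2d$. By Tur\'an's theorem it has an independent set $J$ of size $2N+2$. For distinct $i\in J\cup\{0\}$ and $j\in J$, \eqref{eq:stair} gives
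\begin{equation}\label{eq:witness}
|\ip{e_j}{x_j-y_i}-\one_{i>j}|\le\omega+\zeta/2\le\zeta .
\end{equation}

\emph{Step 3: the values are nearly equal.} This is where the probe is used. Its certificate reads $\ell_0(0)-\norm{\nabla\ell_0}\ge v_0-M^{10}$. Since $\ell_0(x_1)\le v_0$ and $\norm{x_1}\le1/2$, it follows that $\norm{\nabla\ell_0}\le2M^{10}$. Then $\ell_0(x_{M+1})\le v$ gives
$$\Delta_0+1\le M^{10}(2+2\rho)\le M^{11}.$$

Take $w=x_{M+1}$ in \eqref{eq:cut}. As $\ell_j(w)\le v-1$, we get $\tau_j\Delta_j\le F_{j,M+1}\le\omega$. Next take $w=y_i$, where $i\in J\cup\{0\}$, $j\in J$ and $i<j$. As $\ell_j(y_i)\le v_i$, \eqref{eq:witness} gives $1/2\le\tau_j(\Delta_i+1)$. Together, these two bounds imply
$$\Delta_j\le2\omega(\Delta_i+1).$$
With $i=0$, the smallest element $j_1$ of $J$ has $\Delta_{j_1}\le2M^5$. With $i=j_1$, every other $j\in J$ has $\Delta_j\le2M^{-6}(2M^5+1)\le1$.

\emph{Step 4: the ladder.} Let $L=\{\gamma\le v+1\}$, and list $J\setminus\{j_1\}$ as $k_0<i_1<k_1<\dots<i_N<k_N$. By Step 3, the points $y_{i_1},\dots,y_{i_N}$ lie in $L$. For $w\in L$ and $j\in J$, the right side of \eqref{eq:cut} is at most $2\tau_j\le8$. So the affine functions
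$$s_l(w)=7+\ip{e_{k_l}}{x_{k_l}-w},\qquad l=0,\dots,N,$$
are nonnegative on $L$. By \eqref{eq:witness}, they form a ladder with these points.

The level $v+1$ is strictly greater than $\inf\gamma\ge0$. By \eqref{eq:levels}, $L$ is therefore an affine copy of a set $\{f\le t\}$ with $\inf f<t<0$.
\end{proof}

\begin{lemma}\label{lem:cost}
Let $M\ge2^{18}N^5$, and suppose that no set $\{f\le t\}$ with $\inf f<t<0$ contains a ladder of length $N$. Then for $P\ge1$, a call of size at most $P$ makes at most $4M^{21}P^{\,p}$ queries, where $p=2-M^{-21}$.
\end{lemma}
\begin{proof}
Let $T(P)$ be one more than the largest number of queries made by such a call. Then $T(P)=2$ for $P\le1$. For $P>1$, Lemma \ref{lem:key} gives
$$T(P)\le M\,T(P/q)+T\big(P/(qM^{10})\big).$$
Since $q^2=M+M\beta$, we have
$$q^p\ge q^2(1-M^{-21}\ln q)\ge M+\beta\big(M-\ln(2M)\big)\ge M+2\beta\ge M+M^{-10p}.$$
The bound $T(P)\le4M^{21}P^p$ holds for $1/(qM^{10})\le P\le1$. By the two displayed inequalities, it extends inductively to all larger $P$.
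\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

Set $M_0(a)=2^{18}N(a)^5$. By Proposition \ref{prop:ladder}, the hypothesis of Lemma \ref{lem:cost} holds. This is our only use of the index.

Write $\hat f=f(\hat x)$. For a level $z\in(\hat f,0)$, the point $\hat y_z=(z/\hat f)\hat x$ satisfies
$$\norm{\hat y_z}\le\norm{\hat x},\qquad\gamma_z(\hat y_z)\le z/\hat f .$$
We may assume that $x_0$ is not $\epsilon$-accurate. Then $z_0/\hat f<(1-\epsilon)z_0/f(0)$, while $\gamma_{z_0}(0)=z_0/f(0)\ge1/2$. So the answer to the first query satisfies $\ell(0)-\ell(\hat y_{z_0})>\epsilon/4$. It follows that $\nabla\ell\ne0$ and
$$\epsilon R/4\le D_0<\norm{\hat x}.$$
In particular, $\kappa/\epsilon>1/4$.

By \eqref{eq:levels}, $f(x_{i+1})\le z_i/\max\{v,1/2\}$. Hence $z_i\ge\min_{l\le i}f(x_l)$ for every $i$. Consider an iteration $i$ such that none of $x_0,\dots,x_i$ is $\epsilon$-accurate. Then $z_i>\hat f$. If $D_i\ge\norm{\hat x}$, the certificate gives $v-\epsilon/2\le z_i/\hat f$. If also $v>1/2$, then
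$$f(x_{i+1})\le\frac{z_i}v\le\Big(1-\frac\epsilon{2v}\Big)\hat f\le(1-\epsilon)\hat f .$$
Thus $D_i<2\norm{\hat x}$ until an accurate iterate appears, and by then $D_i$ has doubled at most $\log_2(8\kappa/\epsilon)$ times.

Convexity on the segment from $\hat x$ to $-R\hat x/\norm{\hat x}$ gives $|\hat f|\le(1+\kappa)|f(0)|\le2(1+\kappa)|z_0|$. So $z_i$ has doubled at most $\log_2(2+2\kappa)$ times. An accurate iterate therefore appears within $O(\log(8\kappa/\epsilon))$ iterations.

Each of these iterations makes one call of size at most $8\kappa/\epsilon$. Apply Lemma \ref{lem:cost}, and absorb the logarithm by raising the exponent from $2-M^{-21}$ to $2-M^{-22}$. \qed

\subsection{Proof of Corollary \ref{cor:examples}}

Each sublevel set of $f$ is an affine preimage of $\epi f$. In case (a), Propositions \ref{prop:calculus} and \ref{prop:bounds} give $\ind(f)\le2(d+2)^2$, and Theorem \ref{thm:upper} applies.

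In case (b), let $t>\inf f$. The hyperplane at height $t$ meets the interior of $\epi f$, so the barrier restricts to a $\nu$-self-concordant barrier for $\{f\le t\}$. By Proposition \ref{prop:barrierladder}, the hypothesis of Lemma \ref{lem:cost} holds with $N=e^{O(\nu)}$ and $M=2^{18}N^5$. The proof of Theorem \ref{thm:upper} then applies with $\delta=M^{-22}=e^{-O(\nu)}$. \qed

\subsection{Proof of Theorem \ref{thm:dichotomy}}

A sublevel set of $f\in\mathcal F(\mathcal K)$ is a projection of an affine preimage of $K\times\R_+$. Proposition \ref{prop:calculus} gives $\ind(f)\le a+2$, so part (a) follows from Theorem \ref{thm:upper}.

For part (b), let $n=\lfloor\bar\kappa^2/(9\epsilon^2)\rfloor\ge16$. The method then makes at most $n/16$ queries. We give it $z_0=-1/2$. By homogeneity, we may assume that all its queries have level $z=-1$. For $b\in\{\pm1\}^n$, put
$$\phi_b(y)=1+\norm{y-2\epsilon b}_\infty .$$

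\emph{An ideal run.} Choose $b$ uniformly at random, and answer a query at $y$ as follows. Inspect the signs $b_j$ in order of decreasing $|y_j|$, breaking ties by index. Stop at the first $j$, if there is one, with $b_j\ne\operatorname{sgn}(y_j)$, where $\operatorname{sgn}(0)=1$. At that coordinate, $|y_j-2\epsilon b_j|=|y_j|+2\epsilon$, and no later coordinate gives more. So the inspected signs determine an affine piece of $\phi_b$ that is maximal at $y$. Return that piece.

Each sign inspected for the first time ends the inspection with probability $1/2$. A query therefore exposes at most two new signs on average, and the whole run exposes at most $n/8$ on average. With probability at least $3/4$, at least $n/2$ signs remain unexposed. These are uniform and independent of everything the method has seen. The output thus has sign vector $b$ with probability at most $1/4+2^{-n/2}<1/3$.

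\emph{Instances over $\mathcal K$.} Let $1<\mu\le3/2$. Take the cone $O$ of Proposition \ref{prop:orthant} with $m=2n$ and $\theta=(1-1/\mu)/(2n)$. Let $E_b$ be the set of pairs $(x,t)$ for which the vector with the $2n$ entries $1+t\pm(x_j+2\epsilon tb_j)$ lies in $O$. These entries sum to $2n(1+t)$, so
\begin{equation}\label{eq:sandwich}
\{(x,t)\mid\mu\norm{x+2\epsilon tb}_\infty\le1+t\}\subseteq E_b\subseteq\{(x,t)\mid\norm{x+2\epsilon tb}_\infty\le1+t\}.
\end{equation}
The closed convex set $E_b$ contains the ray $\{0\}\times\R_+$ and lies in $\{t\ge-1\}$. It is therefore the epigraph of a function $f_b(x)=\min\{t\mid(x,t)\in E_b\}$, which belongs to $\mathcal F(\mathcal K)$.

The following facts can be read from \eqref{eq:sandwich}. The minimizer of $f_b$ is $\hat x=2\epsilon b$, with value $-1$. We have $R\ge2/3$, so $\kappa\le3\epsilon\sqrt n\le\bar\kappa$. We have $f_b(0)\in[-1,-1/2]$, so $z_0$ is admissible. An $\epsilon$-accurate point $x$ satisfies $\norm{x-2\epsilon(1-\epsilon)b}_\infty\le\epsilon$, and so has sign vector $b$. Finally, the radial reformulation of $f_b$ satisfies
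$$\phi_b\le\gamma_{-1}\le\mu\,\phi_b .$$

\emph{Comparison.} The ideal answer to a query $(y,-1,\sigma)$ is valid for $f_b$ whenever $(\mu-1)\phi_b(y)\le\sigma$. The ideal run does not depend on $\mu$, and it consists of finitely many queries with positive tolerances. Hence the probability that all its answers pass this test tends to one as $\mu\downarrow1$. Fix $\mu$ so that this probability exceeds $5/6$.

Now answer queries about $f_b$ with the ideal answer whenever it is valid, and with any valid answer otherwise. For a uniformly random $b$, the method succeeds with probability less than $1/3+1/6=1/2$. The same bound then holds for some fixed $b$. \qed

\end{document}
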